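\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\T}{\mathcal T}
\newcommand{\Win}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Nak}{\mathsf{Nak}}
\newcommand{\set}[1]{\left\{ #1 \right\}}

\title{How Widely Can a Safe Trust Network Spread Influence?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Square Law and a Cube Law for Open Quorum Systems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Any number of nodes may join an open quorum system. We ask how many of them can share influence over consensus. Influence is the Penrose--Banzhaf limit influence of Bracciali, Grossi and de Haan, measured in the absence of failures. Nodes may use arbitrary monotone rules, subject to safety: any two winning coalitions share at least $\lambda\ge1$ nodes. Let $D$ be the reciprocal of the largest influence of a node. If trust sets have at most $k>\lambda$ members, then $D\le 1+k(k-1)/\lambda$, with equality exactly for networks built on symmetric designs. If only the minimal winning coalitions are bounded, by $s\ge 32\lambda$, then the largest $D$ has order $s^3/\lambda^2$, up to a factor $\log^2(s/\lambda)$. Finally, for a fixed ratio $\lambda/k$, we determine the order of growth in $k$ of the largest number of nodes that can be needed to hold a given share of the influence. No such bounds follow from quorum intersection alone, and under the Shapley--Shubik index $D$ can be exponential in $k$.
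\end{abstract}

\begin{keywords}
Decentralisation, Trust networks, Power indices, Symmetric designs, Decision trees, Ripple, Stellar
\end{keywords}

\section{Introduction}

Ripple and Stellar let each participant decide whose word to take on the state of the ledger \cite{chase,mazieres}. There is no fixed committee, and so it may seem that control over consensus will disperse as the network grows. But the choices of the participants must be compatible, or the ledger can fork. This paper measures how much dispersion that constraint allows.

\subsubsection{Context: influence in trust networks}
Bracciali, Grossi and de Haan \cite{bgh} model these systems as \emph{Byzantine trust networks}. Each node has a trust set, and a voting rule on that set which tells it when to validate a value. The Penrose--Banzhaf indices of these rules form a stochastic matrix. The limit of its powers gives each node a share of \emph{limit influence}, which plays the part that hashing power plays in Proof-of-Work.

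The model thus has a notion of safety and a numerical notion of decentralisation. Their relation is not obvious. Safety forces trust sets to overlap, but the nodes in an overlap may have exponentially small voting power. Moreover, influence travels along chains of trust, so it can reach far more nodes than any one trust set contains.

\subsubsection{Research question}
A node can vet and listen to only so many others. We ask:
\begin{center}
\emph{Among how many nodes can a safe trust network spread its influence,\\ if each node relies on a bounded number of others?}
\end{center}
Reliance can be bounded in two ways. One can bound the trust sets, that is, the nodes one listens to. Or one can bound only the \emph{slices}, the minimal sets of nodes whose agreement suffices to validate. The answer is quadratic in the first case and, up to logarithms, cubic in the second.

\subsubsection{Related work}
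The analysis of limit influence in \cite{bgh} concerns networks in which some node is trusted by all. It addresses convergence and the capture of influence by Byzantine nodes. We do not assume such a node.\footnote{Theorem~1 in the arXiv version of \cite{bgh} derives such a node from safety for quotas in $[0.75,0.8]$. This needs further hypotheses. Let $11$ nodes on a cycle each trust all nodes except their successor, with quota $0.8$. Any two winning coalitions share $5$ nodes, yet no node is trusted by all.}
Other work evaluates the centrality of nodes in Stellar \cite{kim,gaul}, studies its top tier \cite{florian}, and divides rewards by a power index \cite{ndolo}. We know of no earlier bound on the dispersion of limit influence that holds for all safe networks.

The closest results concern set systems. Lov\'asz \cite{lovasz} and F\"uredi \cite{furedi81} showed that projective planes are the most evenly loaded intersecting families of $k$-sets. Symmetric designs have the same role for $\lambda$-intersecting families \cite{ff86,furedi94}. Related bounds govern the load of quorum systems \cite{naorwool,mrw}. In our terms, the set-system bounds cover the case where each node demands unanimity from $k$ nodes. Theorem~\ref{th:square} extends them to all monotone rules, and its linear programming step is F\"uredi's. Theorem~\ref{th:cube} shows that the quadratic bound does \emph{not} extend if the $k$-sets are read as slices.

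Our main tool, Lemma~\ref{lem:poll}, is a counting version, for monotone functions, of the decision tree inequality of O'Donnell, Saks, Schramm and Servedio (OSSS) \cite{osss}. Related couplings along decision trees appear in \cite{drt,vanneuville}. The tree that we use for Theorem~\ref{th:cube} is an error-tolerant form of the classical strategy of querying one certificate after another \cite{blum,pelegwool}. The accompanying construction starts from the B-Grid of Naor and Wool \cite{naorwool}.

\subsubsection{Paper contribution and outline}
Consider failure-free networks in which any two winning coalitions share $\lambda$ nodes, and call the reciprocal of the largest limit influence the \emph{spread}. We prove:
\begin{itemize}
\item a square law (Theorem~\ref{th:square}). With trust sets of size at most $k>\lambda$, the spread is at most $1+k(k-1)/\lambda$. We describe all networks that attain this value.
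\item a cube law (Theorem~\ref{th:cube}). With slices of size at most $s$ and unrestricted trust sets, the spread is at most $8s^3/\lambda^2$. For all $s\ge32\lambda$ this is tight up to a factor $O(\log^2(s/\lambda))$.
\item a bound on oligarchies (Theorem~\ref{th:olig}). With trust sets of size at most $k$, at most $k+\dots+k^d$ nodes hold a share $1-(1-\lambda/k)^d$ of the influence. For a fixed ratio $\lambda/k<1$, both the exponent and the share are optimal.
\end{itemize}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:laws} presents the two laws. Section~\ref{sec:olig} treats oligarchies, applies the results to Ripple and Stellar, and marks their limits. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Byzantine Trust Networks and Safety}

We use the model of \cite{bgh}, with a rule attached to every node.

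\begin{definition}
A \emph{Byzantine trust network} (BTN) $\T$ consists of a finite set $N$ of nodes and, for each $i\in N$, a \emph{trust set} $T_i\subseteq N$ and a non-empty family $\Win_i\subseteq2^{T_i}$ of \emph{winning coalitions}, closed under supersets within $T_i$. A \emph{slice} of $i$ is a minimal member of $\Win_i$. The BTN is \emph{vetoed} if every node belongs to all of its own slices.
\end{definition}

A node validates a value in $\set{0,1}$ when all members of one of its winning coalitions report that value. Honest nodes report the same value to everyone, while Byzantine nodes need not. A \emph{fork} occurs when both values are validated by honest nodes.

\begin{definition}
For an integer $\lambda\ge1$, a BTN is \emph{$\lambda$-safe} if $|C\cap C'|\ge\lambda$ for all $i,j\in N$ (possibly equal), all $C\in\Win_i$ and all $C'\in\Win_j$.
\end{definition}

\begin{remark}
This is exactly the absence of forks under any $\lambda-1$ Byzantine nodes, in an open system where honest newcomers may copy existing rules. Indeed, an intersection of size $\lambda$ contains an honest node. Conversely, suppose $|C\cap C'|<\lambda$. Make $C\cap C'$ Byzantine, and give $C\setminus C'$ and $C'\setminus C$ opposite values. Two newcomers who copy the rules of $i$ and $j$ can then be forked.
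\end{remark}

\subsection{Limit Influence and Spread}

Let $\W_i=\set{X\subseteq N: X\cap T_i\in\Win_i}$. A node $v$ is \emph{critical} in $X\in\W_i$ if $X\setminus\set v\notin\W_i$. For $X$ uniform in $\W_i$, put
\[
c_i(v)=\Pr[v\text{ is critical in }X],\qquad L_i=\sum_{v\in N}c_i(v),\qquad I_{iv}=\frac{c_i(v)}{L_i}.
\]
The number $c_i(v)$ is Coleman's power to prevent action \cite{coleman}. It differs from the Penrose--Banzhaf index by a factor that does not depend on $v$. So $I=[I_{iv}]$ is the \emph{influence matrix} of \cite{bgh} when no node has failed. We write $I_i(X)=\sum_{v\in X}I_{iv}$, and likewise for other vectors.

\begin{lemma}\label{lem:basic}
In a $\lambda$-safe BTN with slices of size at most $s$, we have $0<L_i\le s$ for all $i$. Every row of $I^t$ converges, as $t\to\infty$, to the unique probability vector $\pi$ with $\pi I=\pi$.
\end{lemma}

\begin{definition}
The \emph{limit influence} of $v$ is $\pi(v)$. The \emph{spread} of the network is $D(\T)=1/\max_v\pi(v)$.
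\end{definition}

If $n$ nodes share the influence equally, the spread is $n$. We measure influence before any failure because we want to assess the trust structure itself. In \cite{bgh}, failed nodes are absorbing states, and they may collect all the influence.

\section{Safety and the Spread of Influence}\label{sec:laws}

\subsection{Safety Implies Mutual Influence}

We need to pass from intersecting coalitions to voting power. The first guess would be that any two nodes draw a fair part of their influence from common sources. This is false.

\begin{example}\label{ex:onesided}
Let $|B|=m$ and $a\notin B$. Node $i$ requires $a$ and at least one member of $B$. Node $j$ requires all of $B$. These rules are compatible with $1$-safety, but $I_i(T_j)=m/(2^m-1+m)$. So rows $i$ and $j$ of $I$ are almost disjoint.
\end{example}

In this example $I_j(T_i)=1$, and some such compensation always occurs. We show this by polling nodes at random. A \emph{poll} is a deterministic procedure that questions nodes one at a time, each at most once. It chooses the next node, or stops, according to the answers so far. The answers are independent fair bits. Let $Q_0$ and $Q_1$ be the sets of nodes that have answered $0$ and $1$ when the poll stops, and let $\delta(v)=\Pr[v\in Q_0\cup Q_1]$.

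\begin{lemma}\label{lem:poll}
For every poll and every node $i$ of a BTN,
\[
\E\Big[\min_{S\text{ slice of }i}|S\cap Q_0|\Big]\le\frac12\sum_{v}\delta(v)\,c_i(v).
\]
Consequently, if every outcome of the poll satisfies $|S\cap Q_0|+|S'\cap Q_1|\ge m$ for all slices $S$ of $i$ and $S'$ of $j$, then $\sum_v\delta(v)\,(c_i(v)+c_j(v))\ge2m$.
\end{lemma}

The minimum counts the negative answers that must be overruled before $i$ can validate $1$. If the poll decides the rule of $i$ and the count is truncated at $1$, we recover the OSSS inequality for monotone functions of fair bits. Keeping the full count is what gives the right dependence on $\lambda$ below. The simplest poll, which questions all of $T_i\cap T_j$, yields the following.

\begin{lemma}\label{lem:mutual}
In a $\lambda$-safe BTN with trust sets of size at most $k$, and with $\alpha=\lambda/k$,
\begin{equation}\label{eq:mutual}
I_i(T_j)+I_j(T_i)\ge2\alpha\qquad\text{for all }i,j\in N.
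\end{equation}
If equality holds for $i,j$, then $|T_i|=|T_j|=k$ and both nodes require unanimity of their trust sets.
\end{lemma}

\subsection{Bounded Trust Sets: a Square Law}

Let $k>\lambda$ and $\nu=1+k(k-1)/\lambda$. A \emph{symmetric $(\nu,k,\lambda)$-design} consists of $\nu$ blocks of size $k$ on $\nu$ points, such that each point lies in $k$ blocks and any two blocks share exactly $\lambda$ points. For $\lambda=1$ and $k\ge3$ these are the projective planes of order $k-1$.

\begin{theorem}\label{th:square}
Let $k>\lambda\ge1$, and let $\T$ be a $\lambda$-safe BTN with trust sets of size at most $k$. Then
\[
D(\T)\le\nu=1+\frac{k(k-1)}{\lambda}.
\]
Equality holds if and only if, for some $V\subseteq N$, the sets $(T_i)_{i\in V}$ are the blocks of a symmetric $(\nu,k,\lambda)$-design on $V$, and every node of $N$ has one of these blocks as its only slice.
\end{theorem}

So if nobody trusts more than $k$ nodes, a safe network of equals has at most $k^2-k+1$ members. Weights, nested thresholds and vetoes cannot raise this number. The theorem can be read as a quantitative blockchain trilemma, between security ($\lambda$), the cost per node ($k$) and decentralisation ($D$).

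The extremal networks use unanimity, so a single crash can block a node. Tolerating crashes need only cost a constant factor.

\begin{example}\label{ex:plane}
We adapt the boosted planes of \cite{mrw}. Take a projective plane of order $q$ and a bijection from points to lines. Replace each point by a group of $g$ nodes. Each node requires $h>g/2$ members of every group on the line assigned to its point. This BTN is $(2h-g)$-safe, with $k=(q+1)g$. By symmetry each row of $I$ is uniform on its trust set, so $I$ is doubly stochastic and
\[
D=(q^2+q+1)\,g=k^2/g-k+g.
\]
With $g=h=\lambda$, the ratio $D/\nu$ tends to $1$ as $q\to\infty$. With $g=3\lambda-2$ and $h=2\lambda-1$, every node retains a winning coalition after any $\lambda-1$ crashes, and still $D\ge k^2/(4\lambda)$.
\end{example}

\subsection{Bounded Slices: a Cube Law}

A node may have a large trust set and yet act on the word of any of many small slices. Theorem~\ref{th:square} then says little. For unanimity rules, slices and trust sets coincide, which suggests a bound of order $s^2/\lambda$ for slices of size $s$. A polynomial bound does hold, but its degree is three.

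\begin{theorem}\label{th:cube}
Let $s\ge\lambda\ge1$ be integers.
\begin{enumerate}
\item Every $\lambda$-safe BTN with slices of size at most $s$ has $D(\T)\le 8s^3/\lambda^2$.
\item If $s\ge32\lambda$, some vetoed $\lambda$-safe BTN with slices of size at most $s$ has
\[
D(\T)\ge10^{-5}\,\frac{s^3}{\lambda^2\log_2^2(s/\lambda)}.
\]
\end{enumerate}
\end{theorem}

We have not optimised the constants. For the upper bound we build a single poll, with at most $4s^2/\lambda$ questions, to which Lemma~\ref{lem:poll} applies for all nodes at once.

The construction separates the task of securing safety from the holding of power. Take $\lambda=1$ and ignore logarithms. A core of about $s^2$ nodes makes all slices intersect. It offers so many alternative slices that a typical winning coalition has only about one critical core node. Each rule also gives a veto to about $s$ nodes outside the core. The core is left with a share $1/s$ of the influence, divided among its $s^2$ members.

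\section{Quantifying Oligarchy in Safe BTNs}\label{sec:olig}

\subsection{How Many Nodes Hold Most of the Influence}

The spread looks only at the most influential node. It leaves open that nearly all the influence lies in a long tail, which grows with the network. With bounded trust sets, safety excludes this as well.

\begin{theorem}\label{th:olig}
Let $k>\lambda\ge1$ and $d\ge1$ be integers, and let $\alpha=\lambda/k$.
\begin{enumerate}
\item Every $\lambda$-safe BTN with trust sets of size at most $k$ has a set $X$ of at most $k+k^2+\dots+k^d$ nodes with $\pi(X)\ge1-(1-\alpha)^d$.
\item In some such BTN, every $X\subseteq N$ satisfies
\[
\pi(X)\le1-(1-\alpha)^{d-1}+\frac{|X|}{\lambda(k-\lambda)^{d-1}}.
\]
\end{enumerate}
\end{theorem}

Let $\Nak_\theta(\T)$ be the least size of a set $X$ with $\pi(X)\ge\theta$. This is the Nakamoto coefficient \cite{srinivasan} of limit influence.

\begin{corollary}\label{cor:nak}
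Fix $\beta,\theta\in(0,1)$ and let $k\to\infty$. The largest value of $\Nak_\theta$ over all $\lceil\beta k\rceil$-safe BTNs with trust sets of size at most $k$ is
\[
\Theta(k^d),\qquad\text{where}\quad d=\left\lceil\frac{\ln(1-\theta)}{\ln(1-\beta)}\right\rceil .
\]
\end{corollary}

The exponent is always an integer, and it falls in steps as fault tolerance rises. For half of the influence, it is $4$ at $\beta=1/5$, $2$ at $\beta=1/3$, and $1$ from $\beta=1/2$ on.

\subsection{Ripple, Stellar and the Scope of the Bounds}

The upper bounds in Theorems~\ref{th:square} and~\ref{th:olig} are proved for any $\alpha\in(0,1]$ that satisfies \eqref{eq:mutual}, the first in the form $D\le1+(k-1)/\alpha$. Particular rules can give a larger $\alpha$ than $\lambda/k$.

Take Ripple's quota of $0.8$, with trust sets of a common size $k$ divisible by $5$, and with $\lambda>k/5$. Each winning coalition may omit $k/5$ trusted nodes, so $|T_i\cap T_j|>3k/5$ (cf.\ \cite{chase}). The rows of $I$ are uniform on the trust sets, so \eqref{eq:mutual} holds with $\alpha=3/5$. The spread is then below $5k/3$. At most $k$ nodes suffice to hold $60\%$ of the influence, and $k+k^2$ suffice for $84\%$.

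Our results cover nested thresholds like those of Stellar whenever the slices themselves intersect. Stellar's protocol asks for less. A \emph{quorum} is a non-empty set that contains a slice of each of its members, and only quora must intersect \cite{mazieres}. This corresponds to weak safety in \cite{bgh}. The distinction matters. So does the choice of the Penrose--Banzhaf index over the Shapley--Shubik index, which Hu and Shapley use for the analogous matrix \cite{hushapley}.

\begin{proposition}\label{prop:scope}
\begin{enumerate}
\item For all $n\ge k\ge2$, some vetoed BTN on $n$ nodes has trust sets of size $k$, only one quorum, and uniform limit influence.
\item Define $I$ by Shapley--Shubik indices instead. For every $m\ge1$, some $1$-safe BTN with trust sets of size $3m+2$ then has spread at least $(3/2)^{m+1}$.
\end{enumerate}
\end{proposition}

\section{Conclusions}\label{sec:concl}

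In a trust network whose winning coalitions intersect, the dispersion of Penrose--Banzhaf limit influence is capped by the size of the local rules, however many nodes join. The cap is quadratic in the size of trust sets and, up to logarithms, cubic in the size of slices. To decentralise further in this measure, a system must enlarge those rules, lower its fault tolerance, or settle for a weaker condition such as quorum intersection.

Two quantitative questions remain open. One is the logarithmic gap in Theorem~\ref{th:cube}. The other is the exact constant in the square law when nodes must also survive crashes, as in Example~\ref{ex:plane}.

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}

\subsubsection{Lemma~\ref{lem:basic}}
\begin{proof}
Every $X\in\W_i$ contains a slice of $i$, and every critical node of $X$ lies in that slice. As $L_i$ is the expected number of critical nodes, $L_i\le s$.

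Take slices $S$ of $i$ and $S'$ of $j$. A node $v\in S\cap S'$ is critical in both, by minimality. Hence
\begin{equation}\label{eq:common}
\text{for all $i,j$ there is $v\in T_i\cap T_j$ with $c_i(v)>0$ and $c_j(v)>0$.}
\end{equation}
So $L_i>0$, and $\rho=\min_{i,j}\sum_v\min(I_{iv},I_{jv})$ is positive. Any two rows of $I$ are at total variation distance at most $1-\rho$. Therefore $\sigma\mapsto\sigma I$ contracts this distance between probability vectors by a factor $1-\rho$. The map has a unique fixed point, to which all its orbits converge. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:laws}}

\subsubsection{Lemma~\ref{lem:poll}}
\begin{proof}
For $v\in N$, define a map $\phi_v$ from $\W_i\times\set{0,1}$ to itself. If $v$ is critical in $X$, let $\phi_v(X,\xi)=(X,\xi)$. Otherwise, $\phi_v$ exchanges $\xi$ with the bit that records whether $v\in X$. In the second case both $X\setminus\set v$ and $X\cup\set v$ lie in $\W_i$, and $v$ is critical in neither. So $\phi_v$ is an involution, and it preserves the uniform distribution.

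Let $X_0$ be uniform in $\W_i$, and let $\xi_1,\xi_2,\dots$ be fair bits, all independent. We use them to answer the poll. If its $t$-th question goes to $v$, put
\[
(X_t,y_t)=\phi_v(X_{t-1},\xi_t)
\]
and answer $y_t$.

Suppose that $X_{t-1}$ is uniform in $\W_i$ given $y_1,\dots,y_{t-1}$. These answers determine $v$. So, given them, $(X_t,y_t)$ is uniform in $\W_i\times\set{0,1}$. By induction, each answer is a fair bit given the earlier ones, and $X_t$ is uniform given $y_1,\dots,y_t$. In particular $(Q_0,Q_1)$ has the required distribution.

Suppose that $v$ is questioned at time $t$. It was not questioned before, so $v\in X_0$ if and only if $v\in X_{t-1}$. If $v$ is not critical in $X_{t-1}$, then $y_t$ records whether $v\in X_0$, and so $v\notin X_0\cap Q_0$. If $v$ is critical, then $v\in X_0$ and $y_t=\xi_t$. Thus $v\in X_0\cap Q_0$ exactly when $v$ is critical in $X_{t-1}$ and $\xi_t=0$. Given the earlier answers, this has probability $c_i(v)/2$.

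The answer sequences after which $v$ is questioned are mutually exclusive, and their total probability is $\delta(v)$. Summing over them, and then over $v$, gives
\[
\E\,|X_0\cap Q_0|=\frac12\sum_v\delta(v)\,c_i(v).
\]
Since $X_0$ contains a slice of $i$, the first claim follows.

For the second claim, consider the poll that negates each answer before acting on it. It has the same $\delta$. The first claim, for this poll and for $j$, gives $\E[\min_{S'}|S'\cap Q_1|]\le\frac12\sum_v\delta(v)c_j(v)$ for the original poll. Add the two inequalities. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:mutual}}
\begin{proof}
Question every node of $J=T_i\cap T_j$. For slices $S$ of $i$ and $S'$ of $j$, each node of $S\cap S'$ lies in $Q_0$ or in $Q_1$. So Lemma~\ref{lem:poll} applies with $m=\lambda$ and gives $c_i(J)+c_j(J)\ge2\lambda$. As $L_i,L_j\le k$,
\[
I_i(T_j)+I_j(T_i)=\frac{c_i(J)}{L_i}+\frac{c_j(J)}{L_j}\ge\frac{2\lambda}{k}.
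\]
Both numerators are positive by \eqref{eq:common}, so equality forces $L_i=L_j=k$. Then $|T_i|=k$ and $c_i(v)=1$ for all $v\in T_i$, so $\Win_i=\set{T_i}$. The same holds for $j$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:square}}
\begin{proof}
\fbox{Bound} Let $\alpha\in(0,1]$ satisfy \eqref{eq:mutual}, and let $n=|N|$. Consider the linear program that minimises $z$ over $(\sigma,z)\in\mathbb R^{n+1}$, subject to
\[
\sigma\ge0,\qquad\sum_i\sigma_i=1,\qquad(\sigma I)(v)\le z\quad\text{for all }v\in N.
\]
Its feasible region contains no line and has $z\ge1/n$, so some vertex $(\sigma,z)$ is optimal. Since $\pi I=\pi$, we have $z\le1/D(\T)$.

Let $A=\set{i:\sigma_i>0}$ and $V=\set{v:(\sigma I)(v)=z}$. At a vertex at least $n+1$ constraints are tight, so $(n-|A|)+1+|V|\ge n+1$. Also $|V|z\le1$. Hence
\begin{equation}\label{eq:vertex}
\sum_i\sigma_i^2\ge\frac1{|A|}\ge\frac1{|V|}\ge z.
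\end{equation}
Using $|T_j|\le k$, then $I_i(T_i)=1$ and \eqref{eq:mutual}, we get
\begin{equation}\label{eq:chain}
kz\ge\sum_j\sigma_j\,(\sigma I)(T_j)=\sum_{i,j}\sigma_i\sigma_jI_i(T_j)\ge\alpha+(1-\alpha)\sum_i\sigma_i^2 .
\end{equation}
So $kz\ge\alpha+(1-\alpha)z$, and $D(\T)\le1/z\le1+(k-1)/\alpha$. By Lemma~\ref{lem:mutual} we may take $\alpha=\lambda/k$.

\fbox{Equality, necessity} Let $D(\T)=\nu$ and $\alpha=\lambda/k<1$. Then $z=1/\nu$, and equality holds throughout \eqref{eq:vertex} and \eqref{eq:chain}. From \eqref{eq:vertex}, $|A|=|V|=\nu\ge2$, the vector $\sigma$ is uniform on $A$, and $\sigma I$ is uniform on $V$. From the first inequality of \eqref{eq:chain}, each $T_j$ with $j\in A$ is a $k$-subset of $V$. From the second, \eqref{eq:mutual} is tight for all distinct $i,j\in A$. By Lemma~\ref{lem:mutual} these nodes require unanimity, and then tightness means $|T_i\cap T_j|=\lambda$. As $\sigma I$ is uniform, each point of $V$ lies in $k$ of these sets. So $(T_j)_{j\in A}$ is a symmetric design on $V$.

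Let $M$ be its block-by-point incidence matrix, and let $U$ be the all-ones matrix. Then $MM^\top=(k-\lambda)\mathrm{Id}+\lambda U$, so $M$ is invertible. Since $MU=UM=kU$, we have $M^\top M=M^{-1}(MM^\top)M=MM^\top$. That is, any two points lie in $\lambda$ common blocks.

Now let $S$ be a slice of any node $i\in N$. For $j\in A$ put $x_j=|S\cap T_j|-\lambda$, which is non-negative by safety. Then
\[
0\le\sum_jx_j=k\,|S\cap V|-k(k-1)-\lambda .
\]
This forces $|S\cap V|=k$. So $S=T_i\subseteq V$ and $\sum_jx_j=k-\lambda$. Counting pairs of points gives $\sum_j|S\cap T_j|^2=k^2+k(k-1)\lambda$, whence
\[
\sum_jx_j^2=k^2+k(k-1)\lambda-2\lambda k^2+\nu\lambda^2=(k-\lambda)^2 .
\]
So one $x_j$ equals $k-\lambda$, and $S$ is a block. Thus every node has a block as its only slice.

It follows that $\pi=\pi I$ is supported on $V$. Its maximum is $1/\nu$, so it is uniform on $V$. For $j\in A$, let $a_j$ be the number of nodes $i\in V$ with $T_i=T_j$. Then $\pi I=\pi$ reads $aM=k\mathbf 1=\mathbf 1M$. Hence $a=\mathbf 1$, and $(T_i)_{i\in V}$ lists every block once.

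\fbox{Equality, sufficiency} In a network of the stated form, the uniform distribution on $V$ is stationary. It is therefore $\pi$, and $D(\T)=\nu$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:cube}, part 1}
\begin{proof}
Put $m=\lfloor\lambda/2\rfloor+1$ and $g=\lceil\lambda/2\rceil$, so that $g=\lambda-(m-1)$. During a poll, let $Q_0$ and $Q_1$ record the answers so far, and let $Q=Q_0\cup Q_1$. Call an ordered pair $(S,S')$ of slices, of any nodes, \emph{alive} if
\[
|S\cap Q_0|+|S'\cap Q_1|\le m-1 .
\]
A pair that is alive was also alive at all earlier times. Our poll runs in rounds. In each round it selects the first alive pair $(S,S')$ in some fixed order, and questions all of $(S\cup S')\setminus Q$. It stops when no pair is alive.

Consider a round that selects $(S,S')$, and any pair $(R,R')$ that is alive at its start. At that time,
\begin{align*}
|R\cap S'\cap Q|&\le|R\cap Q_0|+|S'\cap Q_1|,\\
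|R'\cap S\cap Q|&\le|S\cap Q_0|+|R'\cap Q_1|.
\end{align*}
The right-hand sides sum to at most $2(m-1)$. By safety, $|R\cap S'|+|R'\cap S|\ge2\lambda$. So this round lowers $|R\setminus Q|+|R'\setminus Q|$ by at least $2g$.

In particular each round questions a new node, and the poll stops. The pair selected in the last round was alive at the start of every round, and its two slices have total size at most $2s$. So there are at most $s/g$ rounds. Each has at most $2s$ questions, and therefore $\sum_v\delta(v)\le2s^2/g$.

At the end no pair is alive. Lemma~\ref{lem:poll} with $j=i$ gives $\sum_v\delta(v)c_i(v)\ge m$ for every $i$. Since $L_i\le s$, we get $\sum_v\delta(v)I_{iv}\ge m/s$. Average over $i$ with weights $\pi(i)$ and use $\pi I=\pi$:
\[
\frac ms\le\sum_v\delta(v)\pi(v)\le\frac{2s^2}{g\,D(\T)} .
\]
Hence $D(\T)\le2s^3/(gm)\le8s^3/\lambda^2$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:cube}, part 2}
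\begin{proof}
\fbox{Parameters} Let $r$ be the largest integer with $4r2^r\le s/\lambda$, and let $h=2^r$. Then $2\le r\le\log_2(s/\lambda)$, and
\begin{equation}\label{eq:hr}
4hr\le s/\lambda<8h(r+1)\le12hr .
\end{equation}
Let $\ell$ be the least integer for which $\varepsilon=(1-1/h)^\ell$ is at most $1/h$. By minimality, $\varepsilon>(1-1/h)/h\ge3/(4h)$. Also $h\le\ell\le hr$, because $(1-1/h)^{h-1}>1/e>1/h$ and $(1-1/h)^{hr}\le e^{-r}\le1/h$.

\fbox{One grid} A \emph{grid} has $h$ bands, each band has $\ell$ cells, and each cell has $r$ nodes. As in the B-Grid \cite{naorwool}, call a subset $X$ of the grid \emph{good} if both of the following hold:
\begin{itemize}
\item[(F)] every band has a cell contained in $X$;
\item[(G)] in some band, every cell meets $X$.
\end{itemize}
Two good sets intersect, by (G) for one and (F) for the other. A minimal good set has at most $hr+\ell\le2hr$ nodes.

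Let $X$ be a uniform subset of the grid. A given band has no cell contained in $X$ with probability $\varepsilon$. All its cells meet $X$ with the same probability. So
\[
\Pr[\mathrm F]=(1-\varepsilon)^h\ge\tfrac14,\qquad
\Pr[\mathrm G]=1-(1-\varepsilon)^h\ge1-e^{-3/4}\ge\tfrac12 .
\]
Increasing events of independent bits are non-negatively correlated \cite{harris}. Hence $X$ is good with probability at least $1/8$.

Fix a node $v$. If removing $v$ destroys (F), then the cell of $v$ is the only cell of its band contained in $X$. If removing $v$ destroys (G), then $v$ is the only member of $X$ in its cell, and the other cells of its band meet $X$. Each of these two conclusions has probability
\[
\frac1h\Big(1-\frac1h\Big)^{\ell-1}=\frac{\varepsilon}{h-1}\le\frac4{3h^2}.
\]
So $v$ is critical in a uniform good set with probability at most $8\cdot2\cdot4/(3h^2)<22/h^2$.

\fbox{The network} The \emph{core} $K$ is a disjoint union of $\lambda$ grids, so $|K|\ge h^2$. Call a subset of $K$ good if it is good in each grid. A uniform good subset of $K$ has independent, uniform good traces on the grids. So each core node is still critical with probability at most $22/h^2$.

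For each $v\in K$, let $P_v$ consist of $v$ and $p=\lambda hr$ new nodes. The sets $P_v$ partition $N$. Every $i\in P_v$ has trust set $K\cup P_v$. Its winning coalitions are those that contain $P_v$ and have a good trace on $K$. This BTN is vetoed. It is $\lambda$-safe, since two winning coalitions meet in each grid. Its slices have at most $2\lambda hr+p+1\le4\lambda hr\le s$ nodes.

\fbox{Influence} Let $i\in P_v$. All members of $P_v$ are always critical for $i$, so $L_i\ge p$. The trace on $K$ of a uniform member of $\W_i$ is a uniform good set, conditioned on containing $v$. That condition has probability at least $1/2$, since good sets are closed under supersets. Hence $c_i(u)\le44/h^2$ for $u\in K\setminus\set v$. Also $c_i(u)=0$ for $u\notin K\cup P_v$. Therefore
\[
I_{iu}\le\frac1p\quad(u\in P_v),\qquad I_{iu}\le\frac{44}{h^2p}\quad(u\notin P_v).
\]
We may permute the grids, the bands of a grid, the cells of a band and the nodes of a cell. These permutations act transitively on $K$ and extend to automorphisms of the BTN. As $\pi$ is unique, $\pi(P_v)=1/|K|\le1/h^2$ for all $v$. So for $u\in P_v$,
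\[
\pi(u)=\sum_i\pi(i)I_{iu}\le\frac{\pi(P_v)}p+\frac{44}{h^2p}\le\frac{45}{\lambda h^3r}.
\]
By \eqref{eq:hr},
\[
D(\T)\ge\frac{\lambda(hr)^3}{45r^2}\ge\frac{s^3}{45\cdot12^3\,\lambda^2\log_2^2(s/\lambda)},
\]
and $45\cdot12^3<10^5$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:olig}}

\subsubsection{Theorem~\ref{th:olig}}
\begin{proof}
\fbox{Part 1} Let $\alpha\in(0,1]$ satisfy \eqref{eq:mutual}. For every probability vector $\tau$ we have $\sum_{i,j}\tau_i\tau_jI_i(T_j)\ge\alpha$, so some $j$ has $\sum_i\tau_iI_i(T_j)\ge\alpha$. By the minimax theorem, there is a probability vector $\sigma$ with $\sum_j\sigma_jI_i(T_j)\ge\alpha$ for all $i$. Put $w(v)=\sum_{j:\,v\in T_j}\sigma_j$. Then
\[
0\le w\le1,\qquad\sum_vw(v)\le k,\qquad\sum_vI_{iv}w(v)\ge\alpha\quad\text{for all }i.
\]

Let $Y_0,\dots,Y_d$ be the Markov chain with transition matrix $I$, started from $\pi$. Given the path, mark each time $t\in\set{1,\dots,d}$ independently with probability $w(Y_t)$. Given the earlier states and marks, time $t$ is marked with probability at least $\alpha$. So the event $Z$ that some time is marked has probability at least $1-(1-\alpha)^d$.

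Put $f(v)=\Pr[Z\mid Y_d=v]$ if $\pi(v)>0$, and $f(v)=0$ otherwise. Since $Y_d$ has law $\pi$, we have $\sum_v\pi(v)f(v)=\Pr[Z]$. For $\pi(v)>0$, a union bound gives
\[
f(v)\le\sum_{t=1}^d\sum_uw(u)\Pr[Y_t=u\mid Y_d=v].
\]
Each row of $I$ has at most $k$ non-zero entries. So for fixed $t$ and $u$, the last probability is non-zero for at most $k^{d-t}$ nodes $v$. Hence
\[
\sum_vf(v)\le k\sum_{t=1}^dk^{d-t}=k+\dots+k^d=:m .
\]
Under the constraints $0\le f\le1$ and $\sum_vf(v)\le m$, the sum $\sum_v\pi(v)f(v)$ is largest when $f$ is the indicator of the $\min(m,|N|)$ most influential nodes. These nodes form the required set.

\fbox{Part 2} Let $p=k-\lambda$. The nodes form $\lambda$ complete $p$-ary trees of depth $d$, and $K$ is the set of their roots. For a node $i$ at depth less than $d$, let $P_i$ be the set of its children. For a leaf $i$, let $P_i$ be the set of children of its parent. Node $i$ requires unanimity of $T_i=K\cup P_i$. This BTN is $\lambda$-safe, and its trust sets have size $k$.

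Every row of $I$ gives weight $\alpha$ to $K$ and $1-\alpha$ to $P_i$. By stationarity, the nodes at depth $t<d$ hold $\alpha(1-\alpha)^t$ in total. So the nodes at depth less than $d-1$ hold $1-(1-\alpha)^{d-1}$. By symmetry $\pi$ is constant on each depth. Depths $d-1$ and $d$ each have at least $\lambda p^{d-1}$ nodes, so each node there holds at most $1/(\lambda p^{d-1})$. \qed
\end{proof}

\subsubsection{Corollary~\ref{cor:nak}}
\begin{proof}
By the choice of $d$, we have $1-(1-\beta)^{d-1}<\theta\le1-(1-\beta)^d$. Let $\lambda=\lceil\beta k\rceil$, which is less than $k$ for large $k$. As $\lambda/k\ge\beta$, part 1 of Theorem~\ref{th:olig} gives $\Nak_\theta\le k+\dots+k^d$. The network of part 2 has
\[
\Nak_\theta\ge\big(\theta-1+(1-\lambda/k)^{d-1}\big)\,\lambda(k-\lambda)^{d-1}.
\]
As $\lambda/k\to\beta$, the first factor tends to a positive constant, and the rest is $\Theta(k^d)$. \qed
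\end{proof}

\subsubsection{Proposition~\ref{prop:scope}}
\begin{proof}
\fbox{Part 1} Let $N=\mathbb Z_n$, and let $i$ require unanimity of $\set{i,\dots,i+k-1}$. A quorum that contains $i$ contains $i+1$, so $N$ is the only quorum. The matrix $I$ is doubly stochastic and irreducible, and has a positive diagonal. So the rows of $I^t$ converge to the uniform distribution.

\fbox{Part 2} Put
\[
\varepsilon=\prod_{j=0}^{m}\frac{m+1+j}{2m+2+j}\le\Big(\frac23\Big)^{m+1},\qquad G=\lceil1/\varepsilon\rceil .
\]
Take a core $K$ of $2m+1$ nodes and groups $P_1,\dots,P_G$ of $m+1$ nodes, all disjoint. Every node requires a majority of $K$ together with all of one group. That group is $P_{t+1}$ for members of $P_t$ with $t<G$, and $P_1$ for members of $K\cup P_G$. This BTN is $1$-safe, with trust sets of size $3m+2$.

The Shapley--Shubik index of a node is the probability that its arrival first completes a winning coalition, when nodes arrive at independent uniform times in $[0,1]$. This node lies in $K$ exactly when the whole group arrives before the median arrival time $\mu$ of $K$. As $\mu$ has law $\mathrm{Beta}(m+1,m+1)$, this has probability $\E[\mu^{m+1}]=\varepsilon$.

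All rows of the matrix are positive on $K$, so the limit $\pi$ exists as in Lemma~\ref{lem:basic}. We have $\pi(K)=\varepsilon$. The masses $y_t=\pi(P_t)$ satisfy $y_{t+1}=(1-\varepsilon)y_t$ and $y_1=(1-\varepsilon)(\varepsilon+y_G)$. So $y_G\le1/G\le\varepsilon$, and $y_t\le2\varepsilon$ for all $t$. Each group divides its mass equally among at least two nodes. Hence no node holds more than $\varepsilon$. \qed
\end{proof}

\end{document}
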